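\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\KL}{KL}

\title{Probability Tools for Nonlinear Decisions\\ under Sequential Random Projection}
\author{Claude}
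\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential random projection lets an agent store one random vector in $\R^M$ with each observation and generate all its exploration noise from an $M$-dimensional Gaussian index. Known guarantees preserve variances in tabular and linear models. We show that the projection also preserves the law of a nonlinear decision. Take any class of $N$ functions with bounded integer (fixed-precision) values, and $T$ adaptively chosen observations. With high probability, at all times, the exact perturbed least-squares fit has the same law under index noise as under newly drawn independent Gaussian noise, up to a factor $e^{\eps}$ and an additive error $\eta$. It suffices that $M$ be $\eps^{-2}$ times a polylogarithm of $N$, $T$, $1/\eta$ and the range of the values. The guarantee is uniform over all regression targets and penalties, so it extends to randomized value iteration at a cost polynomial in the horizon. An ensemble needs $\Omega(N)$ members for the same uniform guarantee, even with two actions. The main tool is a relative-error Gaussian comparison inequality for polyhedra. It assumes only that the two covariances nearly agree on sparse vectors, and it allows both to be singular.
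\end{abstract}

\section{Introduction}

The Johnson--Lindenstrauss lemma \cite{JL} says that a random projection of logarithmic dimension preserves the lengths of finitely many fixed vectors. Li \cite{Li} proved a sequential version, in which each coordinate of a vector is chosen after the earlier columns of the projection have been seen. The purpose was to make randomized exploration incremental. An exploring agent, however, fits a model to perturbed data and acts on the fit. What it needs from the projection is that its \emph{decision} have the right distribution. We prove this for arbitrary finite classes of fixed-precision models.

\subsection{Sequential random projection with nonlinear models}

Let $\G$ be a class of $N$ functions, and let $x_s\in\R^N$ list their values at the $s$-th input. Randomized least squares \cite{OVRW,Ishfaq} adds noise $\sigma\xi_s$ to the $s$-th target $y_s$ and selects
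\begin{equation}\label{eq:ls}
\hat f\in\arg\min_{f\in\G}\ \sum_{s\le t}\big(x_s(f)-y_s-\sigma\xi_s\big)^2+\mathrm{pen}(f).
\end{equation}
With \emph{fresh noise}, $\xi_1,\dots,\xi_t$ are independent standard Gaussians, all redrawn for each decision. With \emph{index noise} \cite{Hypermodels,HyperAgent}, a unit vector $\z_s\in\R^M$ is drawn once and stored with observation $s$, and
\[
\xi_s=\ip{\z_s}{\zeta},\qquad \zeta\sim\N(0,I_M).
\]
Only the index $\zeta$ is redrawn. The fit is then a function on a fixed space $\R^M$, and a hypermodel can be trained to represent that function as the data arrive.

Index noise has been justified in two settings. In tabular problems the lemma of \cite{Li} controls each variance separately \cite{HyperAgent}. In $d$-dimensional linear models, $M$ of order $d\log T$ controls the whole covariance \cite{EnsemblePP}. General feature maps were left open in \cite{HyperAgent}. Recent analyses of ordinary ensembles \cite{JAS,HO} also concern linear models.

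\paragraph{The difficulties.}
\begin{itemize}
\item \emph{The covariance cannot be preserved.} The fit depends on the noise through $\sum_s\xi_sx_s\in\R^N$. Its covariance can have rank $N$ under fresh noise, and has rank at most $M$ under index noise. The two laws are then mutually singular.
\item \emph{Everything is adaptive.} Inputs and targets depend on the earlier $\z_s$. We therefore need a statement that holds for all targets at once.
\item \emph{Additive comparison is too weak.} The event $\{\hat f=f\}$ is a polyhedron. Additive Gaussian comparison and approximation over polyhedra are well developed \cite{FK,CCKK,Intrinsic}, and such comparison has been combined with random projection in \cite{CDS}. In particular, \cite{Intrinsic} gives a bound that is linear in the relative variance error along the normals and their pairwise sums. But an action is a union of up to $N$ polyhedra, each of probability perhaps $1/N$, and additive errors accumulate. The additive bound for maximizers in \cite{BFS} assumes that competing coordinates have correlation bounded away from one, which fails when the class contains nearly identical functions. The relative-error bounds of \cite{KMB} concern the upper tail of a maximum.
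\end{itemize}

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Preservation of decisions} (Theorem~\ref{thm:main}). For bounded integer-valued classes, index noise of polylogarithmic dimension reproduces the law of the exact minimizer in \eqref{eq:ls}, up to a factor $e^\eps$ and an inverse-polynomial additive term. This extends to value iteration and transfers regret bounds of information-ratio type. For infinite binary classes, a dimension polylogarithmic in $T$ suffices exactly when the Littlestone dimension is finite.
\item \textbf{Gaussian comparison with relative error} (Theorem~\ref{thm:compare}). If two covariances agree within $1\pm\rho$ on $O(\log^2N)$-sparse vectors, then all orthant probabilities of inverse-polynomial size agree within $\exp(O(\rho\log^2N))$, up to an inverse-polynomial error. The exponent is sharp. The proof rests on a relative form of Nazarov's surface area inequality (Theorem~\ref{thm:surface}).
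\item \textbf{Lower bounds} (Theorem~\ref{thm:lower}). With spherical $\z_s$ and polynomially related parameters, the dimension required for our uniform guarantee lies between $\eps^{-2}\log^5N$ and $\eps^{-2}\log^7N$. We do not determine the exponent. An ensemble needs $\Omega(N)$ members.
\end{enumerate}

\section{Probabilistic formalism \& statements}

\subsection{Probabilistic formalism}

The letters $C,c$ denote positive absolute constants that may change between occurrences. The norm $\norm{\cdot}$ is Euclidean, and inequalities between vectors are coordinatewise. Fix a filtration $(\F_t)_{t\ge0}$.

\begin{definition}[Sequential projection]\label{def:process}
For $1\le t\le T$, let $\z_t\in\R^M$ be an $\F_t$-measurable unit vector with
\[
\E[\exp\ip{v}{\z_t}\mid\F_{t-1}]\le\exp\big(c_0\norm v^2/(2M)\big)\qquad\text{for all }v\in\R^M.
\]
Let $x_t\in\mathbb Z^N$ be $\F_{t-1}$-measurable, with $x_t(i)^2\le c_x$ for all $i$, where $c_x\ge1$. Put
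\[
V_t=\sum_{s\le t}x_sx_s^\top,\qquad A_t=\sum_{s\le t}x_s\z_s^\top .
\]
\end{definition}

The assumptions on $\z_t$ are those of \cite{Li}. A vector drawn uniformly from the sphere, independently of $\F_{t-1}$, satisfies them with $c_0=1$. Fixed-precision values become integers after rescaling, and only $\log c_x$ will enter the bounds. With the data and the $\z_s$ held fixed, the \emph{score} $\sum_{s\le t}\xi_sx_s$ has law $\N(0,V_t)$ under fresh noise and $\N(0,A_tA_t^\top)$ under index noise.

\begin{definition}[Comparison rule]
A map $\pi$ from $\R^N$ to a finite set is a \emph{comparison rule of size $Q$} if $\R^N$ has a partition into at most $Q$ cells on which $\pi$ is constant, and each cell is defined by at most $Q$ linear inequalities. Each inequality may be strict or weak, has an arbitrary constant term, and involves at most two coordinates. We write $P_t^\pi$ and $\widetilde P_t^\pi$ for the laws of $\pi(w)$ when $w\sim\N(0,V_t)$ and $w\sim\N(0,A_tA_t^\top)$, respectively.
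\end{definition}

\begin{example}[Perturbed leaders]\label{ex:leader}
Take offsets $\beta_i\in\R\cup\{-\infty\}$, not all infinite. The maximizer of $\beta_i+w_i$, with ties broken in a fixed order, is a comparison rule of size $N$. So is any function of it, such as a greedy action. Expanding the squares shows that \eqref{eq:ls} has this form when $\sigma>0$. The targets and the penalty affect only the offsets.
\end{example}

\begin{definition}[Relative closeness]
For $p,q\ge0$, write $p\approx_{\eps,\eta}q$ if $p\le e^\eps(q+\eta)$ and $q\le e^\eps(p+\eta)$. For two laws, write $P\approx_{\eps,\eta}\widetilde P$ if $P(O)\approx_{\eps,\eta}\widetilde P(O)$ for every set $O$ of outcomes.
\end{definition}

\subsection{Probability tools for nonlinear decisions}

\begin{theorem}[Sequential random projection preserves decisions]\label{thm:main}
In the setting of Definition~\ref{def:process}, let $\eps,\eta,\delta\in(0,1)$, $Q\ge1$ and $\Lambda=\log(eQ/\eta)$. Suppose that
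\begin{equation}\label{eq:M}
M\ \ge\ \frac{Cc_0\Lambda^4}{\eps^2}\Big(\Lambda^2\log(2c_xNT)+\log\frac1\delta\Big).
\end{equation}
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:conclusion}
\widetilde P^\pi_t\approx_{\eps,\eta}P^\pi_t\qquad\text{for all }t\le T\text{ and all comparison rules $\pi$ of size }Q.
\end{equation}
\end{theorem}

Since \eqref{eq:conclusion} is uniform in $\pi$, the rule may be chosen with full knowledge of the $\z_s$. No realizability, convexity, margin or eigenvalue condition is imposed.

\begin{example}[Randomized value iteration]
Let $\G$ be a finite class of bounded integer-valued action-value functions, and let $H$ be the horizon. Transition $s$ has stage $h_s$, state--action pair $q_s$, reward $r_s$ and next state $q_s'$. Starting from $\hat f_{H+1}=0$, compute
\[
\hat f_h\in\arg\min_{f\in\G}\sum_{s\le t:\,h_s=h}\Big(f(q_s)-r_s-\max_a\hat f_{h+1}(q'_s,a)-\sigma\xi_s\Big)^2+\mathrm{pen}(f),
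\]
breaking ties in a fixed order. Put $x_s(h,f)=f(q_s)\mathbf 1\{h_s=h\}$, so that $N=H|\G|$. Once $\hat f_{h+1}$ is specified, $\hat f_h$ is a perturbed leader. Each value of $(\hat f_1,\dots,\hat f_H)$ is thus described by at most $H|\G|$ inequalities, and the whole procedure is a rule of size $H|\G|^H$. The law of the resulting policy is therefore preserved when $M$ is of order
$c_0\eps^{-2}\big(H\log(2|\G|)+\log\frac{c_xT}{\eta\delta}\big)^7$.
Randomized priors given by pseudo-observations can be included as initial transitions.
\end{example}

A constant additive error in each round can accumulate to linear regret. A constant relative error changes the standard information-ratio bound \cite{RVR} only by a constant factor.

\begin{corollary}[Transfer of regret bounds]\label{cor:regret}
Assume the conditions of Theorem~\ref{thm:main}. In round $t\le T$, let an agent play $o_t=\pi_t(A_{t-1}\zeta_t)$, where $\pi_t$ is a rule of size $Q$ determined by the past and $\zeta_t$ is a new Gaussian index. Let $r_t,g_t$ be $[0,1]$-valued functions of the outcome, also determined by the past. Suppose that $P_t=P^{\pi_t}_{t-1}$ satisfies $(\int r_t\,dP_t)^2\le\Gamma\int g_t\,dP_t$ almost surely, and that $\E\sum_tg_t(o_t)\le G$. Then
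\[
\E\sum_{t\le T}r_t(o_t)\le e^{3\eps/2}\sqrt{\Gamma T(G+\eta T)}+(e^\eps\eta+\delta)T .
\]
\end{corollary}

One may take $\eta=\delta=1/T$ and keep $M$ polylogarithmic. Theorem~\ref{thm:main} follows from the next inequality, which involves no sequential structure.

\begin{theorem}[Gaussian comparison with relative error]\label{thm:compare}
There is an absolute constant $C_*\ge1$ with the following property. Let $X\sim\N(0,\Sigma)$ and $Y\sim\N(0,\Sigma')$ in $\R^N$, where $\Sigma,\Sigma'$ may be singular. Let $\eta\in(0,1)$, $\rho\in[0,1/2]$, $\ell=\log(e/\eta)$ and $L=\log(eN/\eta)$. Suppose that
\begin{equation}\label{eq:rip}
|v^\top(\Sigma'-\Sigma)v|\le\rho\,v^\top\Sigma v
\end{equation}
for every $v$ with at most $C_*L^2$ nonzero entries. Then, with $\eps=C_*\rho\ell L$,
\[
\prob(X\le b)\approx_{\eps,\eta}\prob(Y\le b)\qquad\text{for every }b\in\R^N.
\]
\end{theorem}

\begin{remark}[Sharpness]
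Take $\Sigma=I$, $\Sigma'=(1+\rho)I$ and $\eta=N^{-2}$, with $1/N\le\rho\le1/\log^2N$. Choose equal thresholds with $\prob(X\le b)=1/N$. The ratio of the two probabilities is $\exp(\Theta(\rho\log^2N))$, which matches the theorem.

No constant sparsity level suffices. For independent standard Gaussians, let
$X=(g_1,\dots,g_k,\alpha g_0-\sum_{i=1}^kg_i)$, and define $Y$ with $2\alpha$ in place of $\alpha$. As $\alpha\to0$, condition \eqref{eq:rip} holds on $k$-sparse vectors with $\rho=O_k(\alpha^2)$. Yet $\prob(X\le0)$ is of order $\alpha^k$, and $\prob(Y\le0)/\prob(X\le0)\to2^k$.
\end{remark}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $N$ be larger than an absolute constant.
\begin{enumerate}
\item[(a)] Let the $\z_t$ be independent and uniform on the sphere. Let $T=2N$, $x_{2i-1}=x_{2i}=e_i$, $Q=N$, $\eps\in(0,1)$ and $\eta\le\eps/N$. If \eqref{eq:conclusion} has probability at least $3/4$, then $M\ge c\eps^{-2}\log^5N$.
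\item[(b)] Let $T=N$ be even and $x_i=e_i$. Let member $j$ of an ensemble of size $J\le N/40$ hold the score $\sum_s\xi_s^jx_s$, where the vectors $(\xi_s^1,\dots,\xi_s^J)$ are i.i.d.\ over $s$ with any law. With probability at least $0.9$ there is a $\{0,1\}$-valued rule $\pi$ of size $N$, depending on the ensemble, such that every member outputs $0$ and $P^\pi_T(\{1\})\ge1/3$.
\end{enumerate}
\end{theorem}

Finally, let $\G$ be a possibly infinite class of $\{0,1\}$-valued functions, evaluated at $\F_{t-1}$-measurable inputs $q_t$. A perturbed leader now maximizes $\beta(f)+\sum_{s\le t}\xi_sf(q_s)$ over the finitely many label patterns that $\G$ realizes on $q_1,\dots,q_t$. The Littlestone dimension of $\G$ is the supremum of the depths of complete binary trees of inputs whose every branch is realized by a member of $\G$.

\begin{corollary}[Infinite binary classes]\label{cor:little}
Let $\G$ have Littlestone dimension $d\in[1,\infty]$, and let each $\z_t$ be uniform on the sphere and independent of $\F_{t-1}$. If
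$M\ge C\eps^{-2}\big(d\log(2T)+\log\frac1{\eta\delta}\big)^7$,
then with probability at least $1-\delta$ the index and fresh laws of every perturbed leader satisfy $\approx_{\eps,\eta}$ at all $t\le T$. If this guarantee holds for all adaptive inputs with $\eps=\eta=\delta=1/10$, then $M\ge c\min(d,T)$.
\end{corollary}

\section{Technical ideas \& details}

We interpolate between the two covariances. The logarithmic derivative of the measure of a polyhedron $K$ is then $\frac12\tr\big(\Delta(\E[gg^\top\mid g\in K]-I)\big)$, where $g$ is standard Gaussian and $\Delta$ is the normalized covariance error. The matrix $\Delta$ can have a very large norm. It is small only on combinations of a few normals of $K$, so we must build the conditional moments from such combinations.

The divergence theorem expresses the moments through the normals, with coefficients of total size equal to the surface area of $K$ divided by its measure. For thin polyhedra this ratio is too large. The key fact is that a few normals account for the excess. Once they are projected out, the ratio is polylogarithmic.

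\subsection{Facets and conditional moments}

Let $\gamma$ be the standard Gaussian measure on $\R^n$, with density $\varphi$. We use the following known facts.
\begin{enumerate}
\item[(F1)] Marginals of log-concave functions are log-concave \cite{Prekopa}.
\item[(F2)] The covariance of $\gamma$ conditioned on a convex set is at most $I$ \cite{BL}.
\item[(F3)] A real log-concave variable $\xi$ satisfies $\E(\xi-\E\xi)_+\ge c_1\sqrt{\operatorname{Var}\xi}$, where $c_1\in(0,1]$ is absolute. This follows from the equivalence of its moments \cite{Borell}.
\item[(F4)] If $\nu$ has mean $m$ and covariance eigenvalues $\kappa_j$, then
$2\KL(\nu\|\gamma)\ge\norm m^2+\sum_j(\kappa_j-1-\log\kappa_j)$, since Gaussians maximize entropy. Hence a standard Gaussian vector conditioned on an event of probability $q$ has a mean of squared norm at most $2\log(1/q)$.
\item[(F5)] For finitely many vectors $a_i$ and a subspace $E$, there is a set $S$ of at most $2\dim E$ indices with
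$\sum_i\dist(a_i,\spn\{a_j:j\in S\})^2\le2\sum_i\dist(a_i,E)^2$ \cite{GS}.
\end{enumerate}

Let $K=\{x:\ip{u_i}{x}\le b_i\text{ for all }i\}$ have at most $N$ facets and measure $p=\gamma(K)>0$. We take the $u_i$ to be unit vectors and delete redundant inequalities, so that each $i$ corresponds to one facet $K_i$. Let $m$ and $I-B$ be the mean and covariance of $\gamma$ conditioned on $K$. With $dS$ denoting surface measure, put
\[
\lambda_i=\frac1p\int_{K_i}\varphi\,dS,\qquad
m_i=\frac1{p\lambda_i}\int_{K_i}x\varphi\,dS,\qquad
\ell_K=\log\frac ep,\qquad L_K=\log\frac{eN}p .
\]

\begin{lemma}\label{lem:facets}
\begin{enumerate}
\item[(i)] $m=-\sum_i\lambda_iu_i$, $\ B=\sum_i\lambda_iu_i(m_i-m)^\top$, and $0\preceq B\preceq I$.
\item[(ii)] $\norm m^2\le2\log(1/p)$ and $\norm{m_i}^2\le2\log(1/(p\lambda_i))$.
\item[(iii)] For $\alpha\in(0,1]$ and any numbers $d_i\in[0,1]$,
\begin{align}
\sum_{i:\,\lambda_i<\alpha/N}\lambda_i\norm{m_i-m}&\le4\alpha\sqrt{L_K+\log(1/\alpha)},\label{eq:light}\\
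\sum_i\lambda_id_i\norm{m_i-m}&\le\sqrt{L_K}\Big(3\sum_i\lambda_id_i+4\Big).\label{eq:all}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), integrate the gradients of $\varphi(x)$ and $\varphi(x)(x-m)_j$ over $K$ by the divergence theorem, and use (F2).

For (ii), the bound on $m$ is (F4). The set $K_i'=K_i-b_iu_i$ is a polyhedron in $u_i^\perp$. Let $q_i$ be its standard Gaussian measure in that space and $m_i'$ its conditional mean. Then
\begin{equation}\label{eq:facet}
p\lambda_i=(2\pi)^{-1/2}e^{-b_i^2/2}q_i,\qquad m_i=b_iu_i+m_i'.
\end{equation}
Hence $\norm{m_i}^2\le b_i^2+2\log(1/q_i)\le2\log(1/(p\lambda_i))$.

For (iii), put $L_\alpha=L_K+\log(1/\alpha)$ and write $\lambda_i=y\alpha/N$. By (ii), $\norm{m_i-m}$ is at most $3\sqrt{L_\alpha}$ if $y\ge1$, and at most $3\sqrt{L_\alpha}+\sqrt{2\log(1/y)}$ if $y<1$. Since $y\sqrt{2\log(1/y)}\le1$, we get \eqref{eq:light}. The case $\alpha=1$ gives \eqref{eq:all}.
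\end{proof}

\subsection{A relative surface area inequality}

Nazarov's inequality \cite{Nazarov,KOS} gives $\sum_i\lambda_i\le C\sqrt{\log(eN)}/p$. A thin slab shows that the factor $1/p$ is needed. It becomes logarithmic after a few directions are removed. Write $E_S=\spn\{u_j:j\in S\}$.

\begin{theorem}[Relative Nazarov inequality]\label{thm:surface}
For every polyhedron $K$ as above, there is a set $S$ of at most $8\ell_K$ facets such that
\[
\sum_i\lambda_i\dist(u_i,E_S)\le C\ell_K\sqrt{L_K}.
\]
\end{theorem}

The proof combines two familiar ideas: the link between noise stability and Gaussian surface area \cite{Ledoux}, and the use of concavity to bound the overlap of a convex body with its translates \cite{GZ}.

\begin{proof}
\emph{Step 1: two correlated points in $K$.}
Let $g,h$ be independent standard Gaussian vectors, and put
\[
g'=g\cos\theta+h\sin\theta,\qquad \theta\in(0,\pi/2),\qquad s:=\tan\theta=\frac{c_1}{6\sqrt{L_K}}.
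\]
Let $\mathcal A=\{g\in K,\ g'\in K\}$. The pair $(g,g')$ can be realized as two conditionally i.i.d.\ vectors given a common Gaussian component. So it is exchangeable, and $\prob(\mathcal A)\ge p^2$ by Jensen's inequality.

Let $F(b')=\gamma\{x:\ip{u_i}{x}\le b_i'\text{ for all }i\}$. By (F1), $\log F$ is concave. It is finite near $b$, and its partial derivatives at $b$ are the $\lambda_i$, because the facets lie in distinct hyperplanes. Thus $\lambda$ is a supergradient of $\log F$ at $b$. With
\[
\delta_i(h)=\big(s\ip{u_i}{h}-(\sec\theta-1)b_i\big)_+,
\]
we obtain
\[
\prob(\mathcal A\mid h)=F(b-\delta(h))\le p\exp\Big(-\sum_i\lambda_i\delta_i(h)\Big).
\]
Let $\nu$ be the law of $h$ given $\mathcal A$. It is log-concave by (F1), and its density with respect to $\gamma$ is $\prob(\mathcal A\mid h)/\prob(\mathcal A)$. Taking the $\nu$-expectation of the logarithm of this density gives
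\begin{equation}\label{eq:entropy}
\KL(\nu\|\gamma)+\sum_i\lambda_i\,\E_\nu\delta_i\le\log\frac{p}{\prob(\mathcal A)}\le\ell_K.
\end{equation}
Let $E$ be spanned by the eigenvectors of the covariance of $\nu$ with eigenvalue below $1/4$. By (F4), each contributes at least $\frac12(\log4-\frac34)>\frac14$ to the divergence. Hence $\dim E\le4\ell_K$. Put $W=\sum_i\lambda_i\dist(u_i,E)$.

\emph{Step 2: bounding $W$ by $\tr B$.}
By exchangeability, $g$ and $g'$ have the same conditional mean $\bar m$ given $\mathcal A$. It lies in $K$, and $\norm{\bar m}^2\le4\ell_K$ by (F4). Taking conditional means in the definition of $g'$ gives $s\,\E_\nu h=(\sec\theta-1)\bar m$. Put $r_i=b_i-\ip{u_i}{\bar m}\ge0$. Since $\sec\theta-1\le s^2/2$,
\[
\delta_i(h)=\big(s\ip{u_i}{h-\E_\nu h}-(\sec\theta-1)r_i\big)_+\ \ge\ s\ip{u_i}{h-\E_\nu h}_+-\tfrac12s^2r_i .
\]
Under $\nu$, the standard deviation of $\ip{u_i}{h}$ is at least $\frac12\dist(u_i,E)$. So (F3) and \eqref{eq:entropy} give
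$\frac12c_1sW\le\ell_K+\frac12s^2\sum_i\lambda_ir_i$.
Since $b_i=\ip{u_i}{m_i}$, Lemma~\ref{lem:facets}(i) yields
\[
\sum_i\lambda_ir_i=\tr B-\ip{m}{m-\bar m}\le\tr B+\tfrac14\norm{\bar m}^2\le\tr B+\ell_K .
\]
Therefore
\begin{equation}\label{eq:W}
\tfrac12c_1sW\le\ell_K+\tfrac12s^2(\tr B+\ell_K).
\end{equation}

\emph{Step 3: bounding $\tr B$ by $W$.}
Split the trace along $E$ and $E^\perp$. On $E$ use $B\preceq I$, and on $E^\perp$ use the formula for $B$. By \eqref{eq:all},
\[
\tr B\le\dim E+\sum_i\lambda_i\dist(u_i,E)\norm{m_i-m}\le4\ell_K+\sqrt{L_K}\,(3W+4).
\]
Insert this in \eqref{eq:W}. By the choice of $s$, the multiple of $W$ on the right equals $\frac14c_1sW$, and the other terms sum to at most $2\ell_K$. Thus $W\le48c_1^{-2}\ell_K\sqrt{L_K}$.

\emph{Step 4: replacing $E$ by a span of normals.}
Put $d_i=\dist(u_i,E)+\omega$, where $\omega>0$ and $\omega\sum_i\lambda_i\le1$. Apply (F5) to the vectors $\sqrt{\lambda_i/d_i}\,u_i$. This gives $|S|\le8\ell_K$ and $\sum_i\lambda_i\dist(u_i,E_S)^2/d_i\le2W$. By Cauchy--Schwarz,
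\[
\sum_i\lambda_i\dist(u_i,E_S)\le\Big(2W\sum_i\lambda_id_i\Big)^{1/2}\le\sqrt{2W(W+1)}.\qedhere
\]
\end{proof}

\subsection{Sparse decomposition of the moments}

Call a vector \emph{$k$-sparse for $K$} if it lies in the span of at most $k$ facet normals of $K$. Let $\norm v_{(k)}$ be the infimum of $\sum_j\norm{v_j}$ over finite decompositions $v=\sum_jv_j$ into such vectors. It is subadditive in $v$ and nonincreasing in $k$. Take $S$ from Theorem~\ref{thm:surface}, let $\Pi$ be the orthogonal projection onto $E_S$, and put $a_i=(I-\Pi)u_i$. Each $a_i$ is $(|S|+1)$-sparse, and $\norm{a_i}=\dist(u_i,E_S)\le1$.

\begin{lemma}\label{lem:maurey}
\begin{enumerate}
\item[(i)] If $v=v_0+\sum_i\beta_ia_i$ with $v_0\in E_S$, then for every integer $j\ge1$,
\[
\norm v_{(|S|+j)}\le\norm v+j^{-1/2}\sum_i|\beta_i|\norm{a_i}.
\]
\item[(ii)] If $R\ge L_K$ and $k\ge CR^2$, then $\norm m_{(k)}\le C\sqrt R$.
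\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Maurey's sampling argument \cite{Pisier}. Let $Z=\sum_i|\beta_i|\norm{a_i}$, which we may assume positive. Draw $j$ independent vectors, each equal to $Z\operatorname{sign}(\beta_i)a_i/\norm{a_i}$ with probability $|\beta_i|\norm{a_i}/Z$. Let $\hat v$ be $v_0$ plus their average. Then $\hat v$ is $(|S|+j)$-sparse, $\E\hat v=v$, and $\E\norm{\hat v-v}^2\le Z^2/j$. So $\norm v_{(|S|+j)}\le\E\norm{\hat v}\le\norm v+Z/\sqrt j$.

For (ii), apply (i) to $m=\Pi m-\sum_i\lambda_ia_i$ with $j=\lceil R^2\rceil$. Here $\norm m\le\sqrt{2R}$, and $Z\le CR^{3/2}$ by Theorem~\ref{thm:surface}.
\end{proof}

We handle the second moment by applying the first-moment bound on each facet.

\begin{lemma}\label{lem:derivative}
Let $\eta,\ell,L$ be as in Theorem~\ref{thm:compare}, and let $p\ge\eta/2$. Put $k=\lceil C_2L^2\rceil$ for a large enough absolute constant $C_2$. Suppose that a symmetric matrix $\Delta$ satisfies
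\[
|\ip{a}{\Delta a'}|\le\rho'\norm a\norm{a'},\qquad \norm{\Delta a}\le\kappa\norm a
\]
for all $a,a'$ that are $k$-sparse for $K$. Then
\[
\big|\tr\big(\Delta(mm^\top-B)\big)\big|\le C\rho'\ell L+\kappa\eta/12 .
\]
\end{lemma}

\begin{proof}
By bilinearity, $|\ip{v}{\Delta v'}|\le\rho'\norm v_{(k)}\norm{v'}_{(k)}$. Since $\ell_K\le2\ell$ and $L_K\le2L$, Theorem~\ref{thm:surface} and \eqref{eq:all} give
\begin{equation}\label{eq:sums}
|S|\le16\ell,\qquad\sum_i\lambda_i\norm{a_i}\le C\ell\sqrt L,\qquad\sum_i\lambda_i\norm{a_i}\norm{m_i-m}\le C\ell L .
\end{equation}
We treat $mm^\top$, $\Pi B$ and $(I-\Pi)B$ in turn.

\emph{The term $mm^\top$.} By Lemma~\ref{lem:maurey}(ii), $\norm m_{(k)}\le C\sqrt L$. So $|\ip{m}{\Delta m}|\le C\rho'L$.

\emph{The term $\Pi B$.} For an orthonormal basis $(v_l)$ of $E_S$, we have $\tr(\Delta\Pi B)=\sum_l\ip{Bv_l}{\Delta v_l}$. Moreover
\[
Bv_l=\Pi Bv_l+\sum_i\lambda_i\ip{m_i-m}{v_l}\,a_i,\qquad\norm{Bv_l}\le1 .
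\]
Lemma~\ref{lem:maurey}(i) with $j=\lceil L^2\rceil$ and \eqref{eq:sums} give $\norm{Bv_l}_{(k)}\le C\ell$. Each $v_l$ is $k$-sparse, so $|\tr(\Delta\Pi B)|\le C\rho'\ell^2\le C\rho'\ell L$.

\emph{The term $(I-\Pi)B$.} Here
\begin{equation}\label{eq:third}
\tr\big(\Delta(I-\Pi)B\big)=\sum_i\lambda_i\ip{m_i-m}{\Delta a_i}.
\end{equation}
Take $\alpha=e^{-7L}$. By \eqref{eq:light}, the facets with $\lambda_i<\alpha/N$ contribute at most $12\kappa\sqrt L\,e^{-7L}\le\kappa\eta/12$ in absolute value.

For any other facet, \eqref{eq:facet} gives $q_i\ge p\lambda_i\ge p\alpha/N$. Hence $\log(eN/q_i)\le10L$ and $|b_i|\le C\sqrt L$. The polyhedron $K_i'\subset u_i^\perp$ has at most $N$ facets, and each of its normals lies in $\spn\{u_i,u_j\}$ for some $j$. So a vector that is $(k-1)$-sparse for $K_i'$ is $k$-sparse for $K$. Apply Lemma~\ref{lem:maurey}(ii) to $K_i'$ with $R=10L$. Since $m_i=b_iu_i+m_i'$, we get $\norm{m_i}_{(k)}\le C\sqrt L$. These facets therefore contribute to \eqref{eq:third} at most
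$C\rho'\sqrt L\sum_i\lambda_i\norm{a_i}\le C\rho'\ell L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:compare}}

By \eqref{eq:rip}, $X_i$ has variance zero if and only if $Y_i$ does. Such a coordinate either makes both probabilities zero or can be deleted. So assume that all variances are positive. For $r\in[0,1]$, let $\Sigma_r=(1-r)\Sigma+r\Sigma'$, and let $p_r$ be the measure of $\{y\le b\}$ under $\N(0,\Sigma_r)$. The boundary of this set is null for every $r$, so $p_r$ is continuous on $[0,1]$.

For $0<r<1$, the matrices $\Sigma_r$ have a common range $\mathcal R$, which contains the ranges of $\Sigma$ and $\Sigma'$. We work in $\mathcal R$ and take inverses there. Fix such an $r$ with $p_r\ge\eta/2$, and put
\[
K=\{x\in\mathcal R:\Sigma_r^{1/2}x\le b\},\quad
U=\Sigma_r^{-1/2}\Sigma\Sigma_r^{-1/2},\quad
U'=\Sigma_r^{-1/2}\Sigma'\Sigma_r^{-1/2},\quad\Delta=U'-U .
\]
Then $\gamma(K)=p_r$. Differentiating the density of $\N(0,\Sigma_r)$ on $\mathcal R$ gives
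\[
\frac{d}{dr}\log p_r=\tfrac12\,\E\big[g^\top\Delta g-\tr\Delta\mid g\in K\big]=\tfrac12\tr\big(\Delta(mm^\top-B)\big).
\]

We check the hypotheses of Lemma~\ref{lem:derivative}, taking $C_*$ so large that $2k\le C_*L^2$. The facet normals of $K$ are multiples of the vectors $\Sigma_r^{1/2}e_i$. So a vector that is $2k$-sparse for $K$ has the form $a=\Sigma_r^{1/2}v$, where $v$ has at most $2k$ nonzero entries. By \eqref{eq:rip} and $\rho\le1/2$,
\[
|a^\top\Delta a|\le2\rho\norm a^2,\qquad a^\top Ua\le2\norm a^2,\qquad a^\top U'a\le2\norm a^2 .
\]
Two $k$-sparse vectors lie in a common span of at most $2k$ normals. The compression of $\Delta$ to this span has norm at most $2\rho$, so we may take $\rho'=2\rho$. Also $(1-r)U+rU'=I$, so $U^2\preceq U/(1-r)$ and $U'^2\preceq U'/r$. We may therefore take
\[
\kappa=\kappa_r=\sqrt{2/r}+\sqrt{2/(1-r)},\qquad\int_0^1\kappa_r\,dr=4\sqrt2<6 .
\]

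The function $\log\max(p_r,\eta/2)$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$. By Lemma~\ref{lem:derivative}, its derivative is almost everywhere at most $C\rho\ell L+\kappa_r\eta/24$ in absolute value. Integrating, and taking $C_*\ge C$, we obtain
\[
p_1\le e^{\eps}e^{\eta/4}\max(p_0,\eta/2)\le e^\eps(1+\eta/2)\max(p_0,\eta/2)\le e^\eps(p_0+\eta).
\]
The same holds with $p_0$ and $p_1$ exchanged. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

All the sequential dependence is handled by the next lemma, which is proved in Appendix~\ref{app:rip}.

\begin{lemma}[Sequential restricted isometry]\label{lem:rip}
In the setting of Definition~\ref{def:process}, let $k\ge1$ be an integer and $\rho,\delta\in(0,1)$. Suppose that
$M\ge Cc_0\rho^{-2}\big(k\log(2c_xNT)+\log(1/\delta)\big)$.
Then, with probability at least $1-\delta$,
\[
|v^\top(A_tA_t^\top-V_t)v|\le\rho\,v^\top V_tv
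\]
for all $t\le T$ and all $v\in\R^N$ with at most $k$ nonzero entries.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:rip} with $k=2\lceil4C_*\Lambda^2\rceil$ and $\rho=\eps/(2C_*\Lambda^2)$, as \eqref{eq:M} allows. On the resulting event, fix $t$, a rule $\pi$ of size $Q$, and one of its cells.

The cell is defined by at most $Q$ linear forms, each involving at most two coordinates. Let $X$ and $Y$ list the values of these forms under $\N(0,V_t)$ and $\N(0,A_tA_t^\top)$. Their covariances satisfy \eqref{eq:rip} for all vectors with at most $4C_*\Lambda^2$ nonzero entries. Each form either vanishes almost surely under both laws or has no atoms under either. In the first case its inequality holds under both laws or fails under both. In the second case it does not matter whether the inequality is strict.

Apply Theorem~\ref{thm:compare} with $\eta/Q$ in place of $\eta$, so that $\ell=\Lambda$ and $L\le2\Lambda$. The two probabilities of the cell satisfy $\approx_{\eps,\eta/Q}$. Every set of outcomes corresponds to a union of at most $Q$ cells, and summing gives \eqref{eq:conclusion}.
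\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
Given the past, $o_t$ has law $\widetilde P_t=\widetilde P^{\pi_t}_{t-1}$. By integration over level sets, $\approx_{\eps,\eta}$ extends to expectations of $[0,1]$-valued functions. So on the event \eqref{eq:conclusion},
\[
\int r_t\,d\widetilde P_t\le e^\eps\eta+e^\eps\Big(\Gamma\int g_t\,dP_t\Big)^{1/2}\le e^\eps\eta+e^{3\eps/2}\Big(\Gamma\int g_t\,d\widetilde P_t+\Gamma\eta\Big)^{1/2}.
\]
Off that event the left side is at most $1$. Sum over $t$, take expectations, and apply Jensen's inequality.
\end{proof}

\section{Conclusions}

For finite classes of fixed-precision functions, a sequential random projection of polylogarithmic dimension can replace full resampling of the noise. It preserves the law of the fitted model under adaptive data, with relative error down to inverse-polynomial probabilities. An ensemble needs exponentially more members than this dimension to give the same uniform guarantee.

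The results concern the exact minimizer for each index. They do not address whether a particular network can represent or learn the map from index to minimizer. They transfer regret bounds from the fully resampled algorithm and do not supply such bounds where none is known. The optimal power of $\log N$, between five and seven, remains open.

\appendix

\section{Proof of Lemma~\ref{lem:rip}: stopping and averaging}\label{app:rip}

We begin with a single-scale form of the stopped-process argument of \cite{Li}.

\begin{lemma}\label{lem:scalar}
Let $a_t$ be real and $\F_{t-1}$-measurable. Put $S_t=\sum_{s\le t}a_s^2$ and $Y_t=\norm{\sum_{s\le t}a_s\z_s}^2-S_t$. For $\alpha\in(0,1]$,
\[
\prob\big(\exists t\le T:\ S_t\le1,\ |Y_t|>\alpha\big)\le2\exp\big(-\alpha^2M/(16c_0)\big).
\]
\end{lemma}

\begin{proof}
Let $\tau$ be the first time that $|Y_t|>\alpha$. Since $\norm{\z_t}=1$, we have $Y_t-Y_{t-1}=2a_t\ip{\z_t}{\sum_{s<t}a_s\z_s}$. Multiply this increment by the $\F_{t-1}$-measurable indicator of $\{t\le\tau,\ S_t\le1\}$. On that event $\norm{\sum_{s<t}a_s\z_s}^2\le2$. The truncated increments are therefore conditionally sub-Gaussian, with variance proxies $8c_0a_t^2\mathbf 1\{S_t\le1\}/M$ that sum to at most $8c_0/M$. On the event in the lemma, the truncated increments sum to $Y_\tau$. The Chernoff bound for their exponential supermartingale finishes the proof.
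\end{proof}

We now average over directions, in the spirit of the method of mixtures \cite{PLS}.

\begin{proof}[Proof of Lemma~\ref{lem:rip}]
We may assume $k\le N$. Fix a set $J$ of $k$ coordinates, and let $y_t$ be the restriction of $x_t$ to $J$. Let $t_1<t_2<\cdots$ be the times at which the span of the $y_t$ grows. Expand
$y_t=\sum_{j:\,t_j\le t}w_t(j)\,y_{t_j}$,
and set the remaining coordinates of $w_t\in\R^k$ to zero. Then $w_t$ is $\F_{t-1}$-measurable and $w_{t_j}=e_j$.

For $1\le r\le k$, regard $\R^r$ as the first $r$ coordinates of $\R^k$. Call a deterministic point $u$ of its unit ball \emph{bad} if the event of Lemma~\ref{lem:scalar} occurs for $a_t=\ip{w_t}{u}$ and $\alpha=\rho/8$. Write $Y_t(u)$ for the corresponding process, which is a quadratic form in $u$. Put
\[
q=2\exp\big(-\rho^2M/(1024c_0)\big),\qquad\beta=\tfrac13(4c_xT)^{-k/2}.
\]
By Fubini's theorem and Markov's inequality, with probability at least $1-kq/\beta$ the bad points fill less than a fraction $\beta$ of the unit ball of $\R^r$, for every $r\le k$. Assume this.

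Fix $t$, and let $r$ be the rank of $y_1,\dots,y_t$. The case $r=0$ is trivial. Otherwise the matrix $U=\sum_{s\le t}w_sw_s^\top$ on $\R^r$ satisfies $U\succeq I$. Choose $r$ coordinates on which $y_{t_1},\dots,y_{t_r}$ remain independent, and let $D$ have these restricted vectors as its columns. It is an invertible integer matrix, so $|\det D|\ge1$. The matrix $DUD^\top$ is a principal submatrix of $V_t$. Hadamard's inequality therefore gives
\[
\det U\le\det(DUD^\top)\le(c_xT)^r .
\]
So the ellipsoid $\mathcal E=\{u:u^\top Uu\le1\}$ lies in the unit ball, and $\frac12\mathcal E$ fills at least a fraction $3\beta$ of that ball.

Let $u\in\frac12\mathcal E$. By comparison of volumes, there is $u'\in\frac12\mathcal E$ such that none of $u'$, $u'+u$ and $u'-u$ is bad. These three points lie in $\mathcal E$, so $S_t\le1$ and $|Y_t|\le\alpha$ at each of them. The identity
\[
2Y_t(u)=Y_t(u'+u)+Y_t(u'-u)-2Y_t(u')
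\]
gives $|Y_t(u)|\le2\alpha$. By homogeneity, $|Y_t(u)|\le\rho\,u^\top Uu$ on all of $\R^r$.

For $v$ supported in $J$, take $u_j=\ip{x_{t_j}}{v}$. Then $\ip{w_s}{u}=\ip{x_s}{v}$ for all $s\le t$, and the last inequality is the claim for $v$. A union bound over $J$ leaves failure probability at most $N^kkq/\beta$. This is at most $\delta$ under the assumption on $M$.
\end{proof}

\section{Additional proofs}

Let $\Phi$ be the standard normal distribution function, and let $\bar\Phi=1-\Phi$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Here $V_T=2I$. The $i$-th row of $A_T$ is
$\z_{2i-1}+\z_{2i}=\sqrt{2(1+\omega_i)}\,\theta_i$, where $\omega_i=\ip{\z_{2i-1}}{\z_{2i}}$.
By rotation invariance, the directions $\theta_i$ can be taken i.i.d.\ uniform on the sphere and independent of the $\omega_i$.

Put $s=\min(\sqrt M,\frac12\sqrt{\log N})$ and $\rho=s/\sqrt{3M}$. Each $\omega_i$ is distributed as $g_1/\norm g$ with $g\sim\N(0,I_M)$. The event $\{g_1\ge s,\ \sum_{j\ge2}g_j^2\le2M\}$ shows that $\prob(\omega_i\ge\rho)\ge\frac12\bar\Phi(s)\ge N^{-1/4}$. Let $n=\lfloor\sqrt N\rfloor$. With probability $1-o(1)$, uniformly in $M$, there are $n$ indices with $\omega_i\ge\rho$ and $n$ indices with $\omega_i\le0$. Condition on this, and let $S_+$ and $S_-$ consist of the first $n$ of each kind.

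Define $b$ by $\Phi(b)^n=1/N$, so that $b\ge c\sqrt{\log N}$, and put $b_+=b\sqrt{1+\rho}$. The random variables
\[
G_\pm=\prob_\zeta\big(\ip{\theta_i}{\zeta}\le b\text{ for all }i\in S_\pm\big)
\]
have the same law. The event $\{w_i\le\sqrt2b_+\text{ for all }i\in S_+\}$ has index probability at most $G_+$. The event $\{w_i\le\sqrt2b\text{ for all }i\in S_-\}$ has index probability at least $G_-$. Each event is a cell of a rule of size $n+1\le N$, namely the maximizer among the threshold and these coordinates. Hence each of the inequalities
\[
\Phi(b_+)^n\le e^\eps(G_++\eta),\qquad G_-\le e^\eps(1/N+\eta)
\]
has probability above $1/2$. Since $G_+$ and $G_-$ have the same law, some number satisfies both. Thus $\Phi(b_+)^n\le e^{4\eps}/N$.

The function $e^{x^2/2}\bar\Phi(x)$ is decreasing, so $\bar\Phi(b_+)\le e^{-\rho b^2/2}\bar\Phi(b)$. Convexity of $-\log(1-y)$ then gives $-n\log\Phi(b_+)\le e^{-\rho b^2/2}\log N$. Combining the two bounds,
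\[
(1-e^{-\rho b^2/2})\log N\le4\eps .
\]
For large $N$ this forces $\rho\le C\eps/\log^2N$. In particular $s\ne\sqrt M$, so $\rho^2=\log N/(12M)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $I_0$ and $I_1$ be the first and second halves of the coordinates. Delete $i\in I_1$ if $\xi_i^j>\max_{l\in I_0}\xi_l^j$ for some member $j$. By exchangeability, this inequality has probability at most $2/N$ for each pair $(i,j)$. The expected number of deletions is thus at most $J$. With probability at least $0.9$, there are at most $N/4$ deletions.

Let $\pi$ find the first maximizer among the remaining coordinates and output $0$ or $1$ according to its half. Every member outputs $0$. Under fresh noise the maximizer is uniform on the remaining coordinates, so it lies in $I_1$ with probability at least $1/3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:little}]
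We use the following result of \cite{BPS}. If $d<\infty$, there are at most $(T+1)^d$ binary experts, each predicting at time $t$ from $q_1,\dots,q_t$ alone, such that on every input sequence of length $T$ every $f\in\G$ agrees with some expert. Let $x_t$ list their predictions. Choose one expert for each realized pattern, and give all others offset $-\infty$. A perturbed leader over $\G$ is then a rule as in Example~\ref{ex:leader}. Theorem~\ref{thm:main} applies with $c_x=1$ and $N=Q\le(T+1)^d$.

For the converse, put $n=\min(d,T)$ and suppose $M<n/(48\cdot10^4)$. Fix $f_0\in\G$ and a tree of depth $n$ whose branches are all realized. At time $t$, present the current node $q_t$, and put $\sigma_t=1-2f_0(q_t)$. After $\z_t$ is drawn, follow the label $1-f_0(q_t)$ if $\sigma_t\z_t(1)>0$, and follow $f_0(q_t)$ otherwise. Let $f\in\G$ realize the resulting branch.

The first coordinate of $\sum_{t\le n}(f-f_0)(q_t)\z_t$ is $\sum_{t\le n}(\sigma_t\z_t(1))_+$. Its terms are i.i.d.\ with second moment $1/(2M)$. Their mean is at least $1/(2\sqrt{3M})$, by H\"older's inequality and $\E\z_t(1)^4\le3/M^2$. By Chebyshev's inequality, with probability at least $1-24/n>1/2$ the sum is at least $n/(4\sqrt{3M})\ge100\sqrt n$.

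In that case the score difference between $f$ and $f_0$ has standard deviation at least $100\sqrt n$ under index noise, and at most $\sqrt n$ under fresh noise. Give $f_0$ offset $3\sqrt n$, give $f$ offset $0$, and give all other patterns offset $-\infty$. Then $f$ is selected with probability above $0.48$ under index noise and below $0.002$ under fresh noise. This violates $\approx_{1/10,1/10}$.
\end{proof}

\end{document}
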